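# When span cannot replace frequency: the identification threshold for cointegration with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two prices sampled at interval $\Delta$ over a span $T$. Their continuous parts either are martingales or follow an error correction model with bounded speed $\theta$. Volatility is bounded and nondegenerate, but otherwise arbitrary. Drift and jumps act as permanent, possibly endogenous, level shifts. They obey mean square bounds on the drift and on the expected $r$-th power variation of the jumps over each sampling interval, where $r\in[0,1]$. We find the speed $\theta^*$ below which cointegration is not identified, with its exact constant as $\Delta\to0$. Without drift, $\theta^*$ is of order $(\Delta\log(1/\Delta))^{1-r}$. Below the threshold, a cointegrated and a non cointegrated model give the same law to the whole infinite sample. Above it, an eigenvalue test is consistent when $\Delta\to0$ and $\theta T\to\infty$, provided the two bounds also hold along the sample path. The associated eigenvector, suitably tuned, estimates the cointegrating coefficient at the minimax rate (for $r=0$, optimality is proved for $\theta$ below a constant). As $T$ grows, this rate passes from $T^{-1}$ to $T^{-1/4}$ and then stops improving.

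**Keywords**: cointegration; high frequency data; identification; Itô-semimartingale; level shifts; minimax rate

## 1 Introduction

Whether two prices are cointegrated, in the sense of Engle and Granger (1987), is usually regarded as a question about the length of the record. Shiller and Perron (1985) and Hakkio and Rush (1991) found that the power of unit root and cointegration tests depends on the span $T$, and hardly at all on the sampling interval $\Delta$. Phillips (1991) showed that the cointegrating coefficients of a continuous time error correction model are free from aliasing. On this view, a long enough sample settles the matter at any frequency.

Clinet and Potiron (2021) proposed a notion of cointegration suited to asset prices. The equilibrium relation binds only the continuous parts. The jumps are level shifts, which may be endogenous and infinitely many. After truncating and deflating returns, they recover the classical limit of the residual based Dickey-Fuller test. Their theory needs slightly more than $T\Delta^{1-r}\to0$, where $r<1$ bounds the jump activity, and so excludes the long samples that the classical view recommends. They also leave general drifts open. This raises a question that precedes the choice of a test: at a given frequency, which cointegrating relations can be seen at all?

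We answer it with an exact constant. Let volatility lie between $\underline\sigma$ and $\overline\sigma$, and let $B$ and $K$ bound the drift and the jump activity in mean square, as specified in Section 2. As $\Delta\to0$, the threshold for identifying mean reversion is asymptotically the speed

$$
\frac{8}{(4\sqrt2-5)^2\,\underline\sigma^2}\left[B+K\Big(2\overline\sigma\sqrt{(2-r)\Delta\log(1/\Delta)}\Big)^{1-r}\right]^2 .
$$

Our contribution has three parts. First, Theorem 3.1 establishes this threshold. Below it, we construct two models whose sampled laws are exactly equal, so that no span helps. Second, Theorems 4.1 and 4.2 determine the minimax rate for the cointegrating coefficient, under a condition that is automatic for $r>0$. Superconsistency lasts only up to a certain span, and the coefficient is only partially identified even when cointegration itself is detectable. Third, Theorem 5.1 gives a test that attains the threshold when the bounds hold along the sample path. It needs no volatility model and no upper restriction on $T$.

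Two bodies of work are closely related. The first concerns level shifts and the limits of unit root testing. Gregory and Hansen (1996) allow one shift, and Cavaliere and Georgiev (2007) treat multiple random shifts. Cochrane (1991), Blough (1992) and Faust (1996) show that unit root and stationary processes are nearly observationally equivalent at any given sample size when the short run dynamics are unrestricted. In our setting, a single pair of models is equivalent at every sample size, and the phenomenon ends at an explicit speed.

The second concerns what jumps can hide in discrete data. Jacod and Reiß (2014) give lower bounds for integrated volatility. Gloter, Loukianova and Mai (2018) estimate a parametric drift efficiently under sufficient conditions which, for tempered stable jumps, are again close to $T\Delta^{1-r}\to0$. The closest construction is that of Liu (2026), where jumps reacting to the price within a sampling interval reproduce additional Gaussian variance exactly. We use such jumps to reproduce a drift, at asymptotically minimal cost. We then combine them with a non-invertible representation of white noise, a device familiar from Lippi and Reichlin (1994). For drifts that vanish in a smaller filtration, see also Rásonyi, Schachermayer and Warnung (2009).

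Our results have limitations. They are worst case statements, and the least favourable models depend on the sampling grid. The constant is asymptotic and specific to our mean square bounds. The speed is bounded in calendar time, so an autoregressive root that stays fixed as $\Delta\to0$ is not covered. Microstructure noise is excluded.

Section 2 sets out the framework. Identification, estimation and testing are treated in Sections 3, 4 and 5, and Section 6 concludes. All proofs are in the Appendix.

## 2 The framework: cointegration up to drift and level shifts

We observe $P=(X,Y)^\top$ at the times $t_i=i\Delta$, $0\le i\le n$, and set $T=n\Delta$. For a process $U$, we write $U_i=U_{t_i}$ and $\Delta U_i=U_i-U_{i-1}$. All processes are adapted to a filtration $(\mathcal F_t)$, which may be larger than that of the prices. We assume that

$$
P_t=P^c_t+\int_0^t b_s\,ds+J_t, \tag{2.1}
$$

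where $J$ is the absolutely convergent sum of its jumps and has a jump compensator that is absolutely continuous in time. The continuous process $P^c$ satisfies

$$
\Delta P^c_i=-(1-\rho)\,\gamma\,\epsilon_{i-1}+\Delta M_i,\qquad \epsilon_i=Y^c_i-c_0-\alpha X^c_i,\qquad \rho=1-\theta\Delta. \tag{2.2}
$$

Here $M$ is a continuous martingale, $\epsilon_0=0$, and the correction term accrues linearly between sampling dates. The cointegrating vector is $\beta=(-\alpha,1)^\top$, and the adjustment vector $\gamma$ satisfies $\beta^\top\gamma=1$. Hence $\epsilon_i=\rho\epsilon_{i-1}+\beta^\top\Delta M_i$.

We call $\theta$ the *speed*. There is *cointegration* if $\theta>0$ and *no cointegration* if $\theta=0$. The specification of Clinet and Potiron (2021) corresponds to $b=0$ and $\gamma=(0,1)^\top$, and their weak cointegration to a fixed value of $\theta T$.

We fix constants $0<\underline\sigma<\overline\sigma$, $\overline\alpha\ge1$, $\overline\theta>0$, $K>0$, $B\ge0$ and $r\in[0,1]$. The letters $C$ and $c$ denote positive constants that depend only on these, unless indicated otherwise.

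**Assumption [A]:** We have $d\langle M\rangle_t=\Sigma_t\,dt$ with $\underline\sigma^2I\le\Sigma_t\le\overline\sigma^2I$. Moreover $|\alpha|\le\overline\alpha$, $|\gamma|\le\overline\alpha$ and $0\le\theta\le\overline\theta$.

No ergodicity, smoothness or common factor is imposed on $\Sigma$, and leverage is unrestricted. With the convention $0^0=0$, define the nonnegative variables $A_i$ and $B_i$ by

$$
A_i=\frac1\Delta\,\mathbb E\Big[\sum_{t_{i-1}<s\le t_i}|J_s-J_{s-}|^r\,\Big|\,\mathcal F_{t_{i-1}}\Big],\qquad
B_i^2=\frac1\Delta\,\mathbb E\Big[\int_{t_{i-1}}^{t_i}|b_s|^2ds\,\Big|\,\mathcal F_{t_{i-1}}\Big].
$$

**Assumption [B]:** We have $n^{-1}\sum_{i=1}^n\mathbb EA_i^2\le K^2$ and $n^{-1}\sum_{i=1}^n\mathbb EB_i^2\le B^2$.

For $r=0$, $A_i$ is the expected jump intensity over the coming interval. For Lévy jumps, it is the $r$-th absolute moment of the Lévy measure. We let $\mathcal M_n(\theta)$ be the class of models of speed $\theta$ that satisfy **[A]** and **[B]**. The event that the bounds hold along the sample path is

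$$
\Omega_n=\Big\{n^{-1}\sum_{i=1}^nA_i^2\le K^2,\quad n^{-1}\sum_{i=1}^nB_i^2\le B^2\Big\}.
$$

Finally, we set

$$
L=\sqrt{(2-r)\log(1/\Delta)},\qquad u=\overline\sigma(L+2)\sqrt\Delta,\qquad h=B+K(2u)^{1-r},
$$

$$
\theta^*=C_*\frac{h^2}{\underline\sigma^2},\qquad C_*=\frac8{(4\sqrt2-5)^2}\approx18.54. \tag{2.3}
$$

The quantity $h$ is the largest drift that the data can conceal. Its second term comes from jumps of size about $2u$, which carry a return from one tail of its distribution to the other.

## 3 Identification of cointegrated systems

### 3.1 The threshold

**Theorem 3.1.** *Let $\eta\in(0,1)$. There exist $\Delta_\eta>0$ and $C_\eta<\infty$ such that the following holds for $\Delta\le\Delta_\eta$ and $0<\theta\le\overline\theta$.*

*(i) Suppose that $\theta\le(1-\eta)\theta^*$ and $|\alpha|\le\overline\alpha$. There are two models on $[0,\infty)$, one of speed $0$ and one of speed $\theta$ and coefficient $\alpha$, under which $(P_i)_{i\ge0}$ has the same law. They belong to $\mathcal M_n(0)$ and $\mathcal M_n(\theta)$ whenever $\theta^*T\ge C_\eta$. In both, $\mathbb P(\Omega_n)\to1$ as $\Delta\to0$ and $\theta^*T\to\infty$.*

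*(ii) Suppose that $\theta\ge(1+\eta)\theta^*$ and $\theta T\ge C_\eta$. Then no model of $\mathcal M_n(0)$ gives $(P_i)_{i\le n}$ the same law as a model of $\mathcal M_n(\theta)$.*

Without drift, the longest identifiable half-life is therefore of order $(\Delta\log(1/\Delta))^{-(1-r)}$, whatever the span. At $r=1$, faster sampling no longer helps either. The cointegrated model in (i) has $\gamma=\beta/|\beta|^2$, which equals $(0,1)^\top$ when $\alpha=0$.

**Remark 3.2.** The correction term has a root mean square size of about $\underline\sigma\sqrt{\theta/2}$. If one model imitates half of it and the other cancels the remaining half, we obtain the constant $8$ in (2.3). The true constant is more than twice as large, because the innovations of the cointegrated model need not be recoverable from past prices.

**Remark 3.3.** For $B>0$ and $r<1$, $\theta^*$ tends to $C_*(B/\underline\sigma)^2$. This is the cost of an unrestricted stochastic drift. With $B/\underline\sigma=0.5$ in annual units, the critical half-life is about 38 trading days.

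### 3.2 The case of constant volatility

Stochastic volatility enters our construction only to obtain the logarithm and the exact constant. The power of $\Delta$ already appears with constant volatility.

**Proposition 3.4.** *Consider a model satisfying* **[A]** *with constant $\Sigma$, no drift, no jumps and $0<\theta\Delta\le1$. There is a model of speed $0$, with the same $\Sigma$ and no drift, that gives $(P_i)_{i\ge0}$ the same law. Its jump compensator $\Pi_t(dx)\,dt$ satisfies, for all $q\ge0$ and $k\ge1$,*

$$
\sup_{t\ge0}\Big\|\int|x|^q\,\Pi_t(dx)\Big\|_{\mathbb L^k}\le C_{q,k}\sqrt{\theta\Delta^{q-1}}.
$$

Suppose that $\theta T$ is fixed and that $T\Delta^{1-r}$ stays away from zero. Taking $q=r$ and $q=8$, these null models satisfy the jump moment condition of Clinet and Potiron (2021) uniformly. Yet they cannot be told apart from Gaussian weak cointegration. The condition $T\Delta^{1-r}\to0$ is thus necessary for any uniformly valid test to have nontrivial local power.

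## 4 Estimation of the cointegrating coefficient

### 4.1 Construction of the estimator

We first winsorize the returns, and then cumulate them with a forgetting rate $\lambda>0$:

$$
R_i=\Delta P_i\min\Big(1,\frac u{|\Delta P_i|}\Big),\qquad V_1=0,\qquad V_{i+1}=(1-\lambda\Delta)V_i+R_i .
$$

Forgetting prevents the undetected shifts from accumulating. We then form

$$
S(\lambda)=\frac1n\sum_{i=1}^nV_iV_i^\top,\qquad \widehat\Sigma=\frac1T\sum_{i=1}^nR_iR_i^\top .
$$

Let $\widehat v$ minimize $v^\top S(\lambda)v/v^\top\widehat\Sigma v$. We define $\widehat\alpha(\lambda)$ as the projection of $-\widehat v_1/\widehat v_2$ on $[-\overline\alpha,\overline\alpha]$, and as $0$ if this is undefined.

Winsorizing follows Huber (1965), and the level $u$ has the form of the optimal thresholds of Figueroa-López and Mancini (2019). Eigenvalue problems of this type appear in Box and Tiao (1977), Johansen (1988) and Breitung (2002).

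### 4.2 The minimax rate

Define

$$
\psi=\min\left\{1,\ \frac1{\theta T}+\frac{\sqrt{h/\theta}}{T^{1/4}}+\frac h{\sqrt\theta}\right\}.
$$

**Theorem 4.1.** *Let $\Delta$ be small enough and $0<\theta\le\overline\theta$. For $1/T\le\lambda\le\theta/2$ and $x\ge1$,*

$$
\sup_{\mathcal M_n(\theta)}\mathbb P\left(|\widehat\alpha(\lambda)-\alpha|>x\Big(\frac{\sqrt\lambda}{\theta\sqrt T}+\frac h{\sqrt\lambda}\Big)\right)\le\frac Cx+\frac C{\sqrt{\lambda T}}. \tag{4.1}
$$

*Consequently, for each $\eta\in(0,1)$, there is a choice of $\lambda$, depending on $(\eta,\theta,h,T)$, such that $\sup_{\mathcal M_n(\theta)}\mathbb P(|\widehat\alpha(\lambda)-\alpha|>C_\eta\psi)\le\eta$.*

**Theorem 4.2.** *There is $c>0$ such that, if $\Delta$ is small enough, $0<\theta\le\overline\theta$ and $\theta u^r\le c$, then for all $n$,*

$$
\inf_{\widetilde\alpha}\sup_{\mathcal M_n(\theta)}\mathbb P(|\widetilde\alpha-\alpha|\ge c\psi)\ge\frac14,
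$$

*where the infimum is over all estimators. Moreover, there are two models that lie in $\mathcal M_n(\theta)$ for every $n$, have coefficients at least $c\min(1,h/\sqrt\theta)$ apart, and give $(P_i)_{i\ge0}$ the same law. Both statements hold within the subclass $\gamma=(0,1)^\top$.*

The condition $\theta u^r\le c$ is automatic for small $\Delta$ when $r>0$. For $\theta$ well above $\theta^*$, there are three regimes.

| Span | Minimax error |
|---|---|
| $\theta^{-1}\le T\le(\theta h)^{-2/3}$ | $1/(\theta T)$ |
| $(\theta h)^{-2/3}\le T\le h^{-2}$ | $\sqrt{h/\theta}\;T^{-1/4}$ |
| $T\ge h^{-2}$ | $h/\sqrt\theta\asymp\sqrt{\theta^*/\theta}$ |

The first line is the superconsistency of Stock (1987). In the last, further span is useless.

## 5 Eigenvalue based test for cointegration

We test $\theta=0$ against $\theta\ge\theta_0$, where $\theta_0$ is the slowest speed of interest. Let $\lambda_*=7/2-2\sqrt2$ and

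$$
\Psi=2\theta_0\inf_{v:\ v^\top\widehat\Sigma v>0}\frac{v^\top S(\lambda_*\theta_0)\,v}{v^\top\widehat\Sigma v}.
$$

We reject the null of no cointegration when $\Psi<1$. The statistic depends only on the data, $\theta_0$, $\overline\sigma$ and $r$.

**Theorem 5.1.** *Fix $\eta>0$, and let $\theta_0$, which may depend on $(\Delta,T)$, satisfy $(1+\eta)\theta^*\le\theta_0\le\overline\theta$. If $\Delta\to0$ and $\theta_0T\to\infty$, then*

$$
\sup_{\mathcal M_n(0)}\mathbb P(\{\Psi<1\}\cap\Omega_n)\to0,\qquad
\sup_{\theta_0\le\theta\le\overline\theta}\ \sup_{\mathcal M_n(\theta)}\mathbb P(\{\Psi\ge1\}\cap\Omega_n)\to0 .
$$

Both error probabilities thus vanish along any sequence of models with $\mathbb P(\Omega_n)\to1$. By Theorem 3.1(i), no test has this property when $\theta_0\le(1-\eta)\theta^*$. The condition $\theta_0T\to\infty$ is the classical one, and is already needed in the Gaussian model.

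## 6 Final remarks

When level shifts may be endogenous, span and frequency play separate roles. The span must cover many half-lives. The frequency must be high enough that the drift hidden in the jumps is smaller than the force of error correction. An excess of one does not make up for a shortage of the other.

We have not determined the exact constant under a first moment bound or a uniform bound on the activity. Higher cointegration ranks and microstructure noise also remain open.

## Appendix: Proofs

### A.1 Notation

From now on, time is measured in units of $\Delta$ and prices in units of $\sqrt\Delta$. This leaves $\Sigma$ unchanged. The symbols $\theta,\lambda,T,u,h,A_i,B_i,S,\widehat\Sigma$ keep their original meaning, and $\Delta$ is taken small enough wherever needed. Set

$$
\kappa=\theta\Delta,\qquad \ell=\lambda\Delta,\qquad \bar u=\overline\sigma(L+2),\qquad p=\Delta^{1-r/2}=e^{-L^2/2}.
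$$

In the new units, the conditional mean of the $r$-th power variation of the jumps over step $i$ is $pA_i$.

Let $a_*=1-1/\sqrt2$ and $y_*=1-\lambda_*$. Direct computation gives

$$
a_*^2=2a_*-\tfrac12,\quad \lambda_*=2a_*+a_*^2,\quad y_*=\tfrac32-4a_*,\quad \lambda_*^2-y_*^2=4a_*^2,\quad C_*=2/y_*^2. \tag{A.1}
$$

The concealed drift per step is

$$
\bar h:=h\sqrt\Delta=B\sqrt\Delta+Kp(2\bar u)^{1-r},\qquad \bar h^2=\tfrac12y_*^2\,\underline\sigma^2\,\theta^*\Delta. \tag{A.2}
$$

We will also use $h\le C$, $\Delta\le Cu^{2-r}$ and $u^{2-r}\le Ch^2$.

For sequences, write $\langle x,y\rangle=n^{-1}\sum_{i=1}^nx_iy_i$ and $\|x\|^2=n^{-1}\sum_{i=1}^n|x_i|^2$. For $\ell\in[0,1]$, define the filter $F_\ell$ by

$$
(F_\ell x)_1=0,\qquad (F_\ell x)_{i+1}=(1-\ell)(F_\ell x)_i+x_i .
$$

These filters commute, turn adapted sequences into predictable ones, and satisfy $F_\ell-F_\kappa=(\kappa-\ell)F_\kappa F_\ell$. Young's inequality and this identity give

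$$
\ell\|F_\ell x\|\le\|x\|,\qquad (\kappa-\ell)(I-\kappa F_\kappa)F_\ell=\kappa F_\kappa-\ell F_\ell. \tag{A.3}
$$

For martingale differences $x_k$ and $q\ge2$, Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that

$$
\mathbb E\Big|\sum x_k\Big|^q\le C_q\Big\{\mathbb E\Big(\sum\mathbb E[|x_k|^2\mid\mathcal F_{k-1}]\Big)^{q/2}+\sum\mathbb E|x_k|^q\Big\}.
$$

For such sequences, orthogonality and this inequality yield

$$
\ell\,\mathbb E\|F_\ell x\|^2\le\mathbb E\|x\|^2,\qquad \sqrt\ell\,\|(F_\ell x)_i\|_{\mathbb L^q}\le C_q\sup_k\|x_k\|_{\mathbb L^q}. \tag{A.4}
$$

Finally, put $\zeta_i=\Delta M_i$ and $\xi_i=\Delta P_i^c$, so that $\xi=\zeta-\gamma\,\kappa F_\kappa(\beta^\top\zeta)$. Since the filters commute, (A.3) and (A.4) give

$$
\ell\,\mathbb E\|F_\ell\xi\|^2\le C. \tag{A.5}
$$

### A.2 Estimates and preliminary lemmas

The first two lemmas serve the upper bounds.

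**Lemma A.1.** *Let $x$ and $y$ be scalar martingale differences with conditional variances at most $C$. If $1/n\le\ell\le\kappa\le\overline\theta\Delta$, then*

$$
\mathbb E\big|(\kappa+\ell)\langle F_\kappa x,F_\ell y\rangle-\langle x,y\rangle\big|\le C\big((n\ell)^{-1/2}+\Delta\big).
$$

*Proof.* Let $U=F_\kappa x$ and $W=F_\ell y$. Summing the increments of $UW$ gives

$$
n^{-1}U_{n+1}W_{n+1}=-(\kappa+\ell-\kappa\ell)\langle U,W\rangle+(1-\kappa)\langle U,y\rangle+(1-\ell)\langle W,x\rangle+\langle x,y\rangle .
$$

By (A.4), the left side has $\mathbb L^1$ norm at most $C/(n\ell)$. The two martingale averages have $\mathbb L^2$ norm at most $C(n\ell)^{-1/2}$. Finally, $\kappa\ell\,\mathbb E|\langle U,W\rangle|\le C\sqrt{\kappa\ell}\le C\Delta$. ∎

**Lemma A.2.** *Under* **[A]** *and* **[B]***, we have $R=\xi+g+\nu$, where $g$ is predictable, $\nu$ is a martingale difference sequence, and*

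$$
|g_i|\le p(2\bar u)^{1-r}A_i+\sqrt\Delta\,B_i+\chi_i,\qquad \|\chi_i\|_{\mathbb L^2}\le Ce^{-L}\bar h,\qquad \mathbb E\|\nu\|^2\le Cu^{2-r}.
$$

*In particular, $\mathbb E\|g\|^2\le(1+o(1))\bar h^2$, and $\|g\|\le\bar h+\|\chi\|$ on $\Omega_n$.*

*Proof.* Let $j_i$ and $d_i$ be the increments of the jump and drift terms. Projection on the ball of radius $\bar u$ is $1$-Lipschitz, and its range has diameter $2\bar u$. Hence

$$
|R_i-\xi_i|\le\min(|j_i|,2\bar u)+|d_i|+\big(|\zeta_i|-\overline\sigma(L+1)\big)_++\big(|\xi_i-\zeta_i|-\overline\sigma\big)_+ .
$$

We bound the conditional $k$-th moments of these four terms for $k=1,2$. By subadditivity of $x\mapsto x^r$, the first is at most $(2\bar u)^{k-r}pA_i$. The second is at most $(\sqrt\Delta B_i)^k$.

For the third, add to $\zeta_i$ the integral of $(\overline\sigma^2I-\Sigma)^{1/2}$ against an independent Brownian motion. Given $\mathcal F_{i-1}$, the sum has the law of $\overline\sigma N$, where $N$ is standard normal in $\mathbb R^2$. We have $\mathbb P(|N|>t)=e^{-t^2/2}$. Jensen's inequality therefore gives the bound $Ce^{-(L+1)^2/2}\le Cpe^{-L}$.

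The fourth term is predictable and at most $C|\xi_i-\zeta_i|^4$. By (A.4), its $\mathbb L^2$ norm is at most $C\kappa^2\le Cpe^{-L}$.

Take $g_i=\mathbb E[R_i-\xi_i\mid\mathcal F_{i-1}]$. The claims follow because $p\le C\bar h$ and $p\bar u^{2-r}=u^{2-r}$. ∎

The lemma implies that $\mathbb E\|R-\zeta\|^2\le Cu^{2-r}$. Let $\overline\Sigma$ be the time average of $\Sigma$ over the sample. Since $\zeta$ has bounded fourth moments, we obtain

$$
\mathbb E\big|\widehat\Sigma-\langle\zeta,\zeta^\top\rangle\big|\le Cu^{1-r/2},\qquad \mathbb E\big|\langle\zeta,\zeta^\top\rangle-\overline\Sigma\big|\le Cn^{-1/2}. \tag{A.6}
$$

The next three lemmas serve the lower bounds. The first is the classical reflection coupling; see Lindvall and Rogers (1986). We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Lemma A.3.** *Let $G$ be standard normal and $t\in\mathbb R$. Given $G$, let $\iota=t-2G$ with probability $1-\exp\{-(t(t-2G))_+/2\}$, and let $\iota=0$ otherwise. Then $G+\iota\sim\mathcal N(t,1)$. Moreover, $\mathbb E|\iota|^r\le C|t|$ and $\mathbb E|\iota-t|^k\le C|t|$ for $k=2,4$.*

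*Proof.* The mass that stays has density $\min(\varphi(x),\varphi(x-t))$. The reflected mass has density $(\varphi(x-t)-\varphi(x))_+$. Their sum is $\varphi(x-t)$.

For $|t|\le1$ and $0\le k\le4$, we have $\mathbb E|\iota|^k\le|t|\,\mathbb E|t-2G|^{k+1}\le C|t|$. For $|t|>1$, use $|\iota|^r\le1+|t|+2|G|$, together with $|\iota-t|\le2|G|+|t|\mathbf 1_{\{\iota=0\}}$ and $\mathbb P(\iota=0)=2\Phi(-|t|/2)$. ∎

Below, the size of a jump and its probability $\pi<1$ are always known at some time $t_0<1$ of the current step. We trigger the jump by an independent exponential clock of rate $-\log(1-\pi)/(1-t_0)$, run on $(t_0,1]$. Its compensator is then absolutely continuous. Set $\tau=1/L$.

**Lemma A.4.** *Let $\mu\in\mathbb R$ and $\sigma\in[\underline\sigma,\overline\sigma]$. Let $f$ be Lipschitz with $(1+\tau)\underline\sigma\le f'\le(1-\tau)\overline\sigma$. One can construct on $[0,1]$ a continuous martingale $m$, started at $0$ with volatility in $[\underline\sigma,\overline\sigma]$, and at most one jump, of size $j$, such that*

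$$
m_1+j=\mu+\sqrt{1-\tau}\,\big(f(N)-\mathbb Ef(N)\big)+\sigma\sqrt\tau\,N'. \tag{A.7}
$$

*Here $N$ and $N'$ are independent standard normal variables known at time $1$. With $s_f=\sqrt{1-\tau}\,(f(L-3)-f(3-L))$, we have $\mathbb Ej=\mu$ and*

$$
\mathbb E|j|^r\le s_f^{\,r-1}|\mu|+CLe^{-L}\mu^2/p,\qquad \mathbb E|j-\mu|^k\le CL^{k-1}|\mu|\quad(k=2,4).
$$

*Proof.* Replacing $f$ by $-f(-\,\cdot)$ and changing signs, we may assume that $\mu\ge0$. The equality $\mathbb Ej=\mu$ will follow from (A.7).

**Step 1.** Suppose that $\mu\le pe^L$. Let

$$
\mathcal I=[L-3,L-2],\qquad s=\sqrt{1-\tau}\int_{\mathcal I}\big(f(x)-f(-x)\big)dx,\qquad q=\mu/s .
$$

Then $s\ge s_f\ge1$. For $|x|\le L-2$, we have $\varphi(x)\ge cpe^{2L}$, so that $q\le Ce^{-L}\varphi(x)$. Hence $\varphi_q=\varphi+q\mathbf 1_{-\mathcal I}-q\mathbf 1_{\mathcal I}$ is a positive density.

Let $\mathcal T$ be the increasing map that transports $\varphi$ to $\varphi_q$. It is the identity outside $[2-L,L-2]$. Inside this interval, $|\Phi(\mathcal Tx)-\Phi(x)|\le q$, which gives $|\mathcal Tx-x|\le Ce^{-L}$. Thus

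$$
\mathcal T'(x)=\varphi(x)/\varphi_q(\mathcal Tx)=1+O(Le^{-L}),
$$

and $(f\circ\mathcal T)'$ lies in $[\underline\sigma,\overline\sigma]$.

We use the embedding of Bass (1983). For a Brownian motion $W$, set $G=\mathcal T(W_{1-\tau}/\sqrt{1-\tau})$ and

$$
m_t=\sqrt{1-\tau}\,\big(\mathbb E[f(G)\mid\mathcal F_t]-\mathbb Ef(G)\big),\qquad t\le1-\tau .
$$

The volatility of $m$ is a conditional expectation of $(f\circ\mathcal T)'$, so it lies in $[\underline\sigma,\overline\sigma]$. After time $1-\tau$, let $dm=\sigma\,dW$, and put $N'=(W_1-W_{1-\tau})/\sqrt\tau$.

If $G\in-\mathcal I$, then with probability $q/\varphi_q(G)$ we make the jump $j=\sqrt{1-\tau}\,(f(-G)-f(G))$ and set $N=-G$. Otherwise, $j=0$ and $N=G$. This moves the excess mass from $-\mathcal I$ back to $\mathcal I$, so $N$ is standard normal.

The jump has probability $q$ and conditional mean size $s$. Therefore $\sqrt{1-\tau}\,(\mathbb Ef(N)-\mathbb Ef(G))=qs=\mu$, which proves (A.7). By Jensen's inequality, $\mathbb E|j|^r\le qs^r\le s_f^{\,r-1}\mu$. The other moment bounds follow from $0\le j\le2\overline\sigma L$.

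**Step 2.** Suppose that $\mu>pe^L$. Build $m$ and $N$ as in Step 1 with $q=0$. Let $G_1$ and $G_2$ be the standardized increments of $W$ over the two halves of $(1-\tau,1]$, and let $\varsigma=\sigma\sqrt{\tau/2}$.

Apply Lemma A.3 to $G_1$ with $t=\mu/\varsigma$, and make the jump $j=\varsigma\iota$ during the second half. Then (A.7) holds with $N'=(G_1+\iota-t+G_2)/\sqrt2$. We have $\mathbb E|j-\mu|^k\le C\mu$, and

$$
\mathbb E|j|^r\le C\varsigma^{r-1}\mu\le CL\mu\le CLe^{-L}\mu^2/p .
$$

This completes the proof. ∎

The construction is explicit and measurable in its inputs. It can therefore be repeated, with fresh randomness at each step and predictable inputs. Given predictable $g_i$ and $f_i$, we say that we *implement* $g$ when we proceed as follows at step $i$. We apply Lemma A.4 with $f_i$ and $\mu_i=(1-B/h)g_i$, and we add a constant drift of total size $(B/h)g_i$.

The resulting $N_i,N_i'$ are i.i.d. standard normal, and each pair is independent of the past. Write $m_i$ for the martingale increment and $\bar f_i=\int f_i\varphi$. Then

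$$
m_i+j_i+\frac Bh\,g_i=g_i+\sqrt{1-\tau}\,\big(f_i(N_i)-\bar f_i\big)+\sigma\sqrt\tau\,N_i'. \tag{A.8}
$$

By (A.2), $\mu_i/p=K(2\bar u)^{1-r}g_i/\bar h$. The cost of implementing $g$ is thus

$$
A_i\le K\Big(\frac{2\bar u}{s_{f_i}}\Big)^{1-r}\frac{|g_i|}{\bar h}+CL^3e^{-L}\frac{g_i^2}{\bar h^2},\qquad B_i=B\,\frac{|g_i|}{\bar h}. \tag{A.9}
$$

The compensated jumps enter $m_i$, and hence the residual. The next lemma bounds the cost of cancelling this effect.

**Lemma A.5.** *Suppose that we implement $g=\widetilde g-\kappa F_\kappa(j-\mu)$, where $\widetilde g$ is predictable and $\sup_i\|\widetilde g_i\|_{\mathbb L^4}\le\Gamma$. Then*

$$
\sup_i\|g_i-\widetilde g_i\|_{\mathbb L^4}\le C\big(\sqrt{\kappa L\Gamma}+\kappa L\big).
$$

*Proof.* Suppose that $\|g_k\|_{\mathbb L^4}\le\Gamma'$ for all $k<i$. Rosenthal's inequality and Lemma A.4 give

$$
\mathbb E|g_i-\widetilde g_i|^4\le C\kappa^4\big\{(L\Gamma'/\kappa)^2+L^3\Gamma'/\kappa\big\}.
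$$

Hence $\|g_i-\widetilde g_i\|_{\mathbb L^4}\le C(\sqrt{\kappa L\Gamma'}+\kappa L)\le\Gamma'/2+C'\kappa L$. By induction, we may take $\Gamma'=2\Gamma+2C'\kappa L$ for all $i$, and the claim follows. ∎

### A.3 Proofs of Theorem 3.1(i) and Proposition 3.4

*Proof of Theorem 3.1(i).* It suffices to treat $\alpha=0$ and $\gamma=(0,1)^\top$. Indeed, rotating both models so that $(0,1)^\top$ goes to $\beta/|\beta|$ preserves **[A]**, $A_i$ and $B_i$, and gives $\gamma=\beta/|\beta|^2$.

Take $\sigma=\underline\sigma$ and $P_0=0$. In both models, $X$ is an independent Brownian motion with volatility $\sigma$. All $o(\cdot)$ terms below refer to $\Delta\to0$, and are uniform in $\theta$ and $i$.

Let $f$ be the odd function with slope $(1+2\tau)\underline\sigma$ on $[-\sqrt L,\sqrt L]$ and slope $(1-2\tau)\overline\sigma$ elsewhere. In both models we will have

$$
\Delta Y_i=-y_*\sigma\kappa(F_\kappa w)_i+\sqrt{1-\tau}\,f(w_i)+\sigma\sqrt\tau\,N_i', \tag{A.10}
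$$

where all the $w_i$ and $N_i'$ are i.i.d. standard normal. This gives the equality of the laws.

**Step 1. The model of speed 0.** Implement $g^0=-y_*\sigma\kappa F_\kappa N$ with $f_i=f$. Since $\bar f_i=0$, (A.8) is (A.10) with $w=N$.

**Step 2. The model of speed $\theta$.** Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=1-a_*\kappa$. Let $H_1$ be standard normal, independent of $X$, and $\mathcal F_0$-measurable. Set

$$
w_i=N_i\cos\vartheta-H_i\sin\vartheta,\qquad H_{i+1}=N_i\sin\vartheta+H_i\cos\vartheta .
$$

Each step is a rotation. By induction, $w_1,\dots,w_i,H_{i+1}$ are i.i.d. standard normal, and they are independent of the sequence $N'$.

Take $f_i(x)=f(x\cos\vartheta-H_i\sin\vartheta)$. This function satisfies the slope condition of Lemma A.4, and $f_i(N_i)=f(w_i)$. Implement

$$
g_i=\kappa(F_\kappa m)_i-y_*\sigma\kappa(F_\kappa w)_i+\sqrt{1-\tau}\,\bar f_i .
$$

The correction term in (2.2) is $-\kappa(F_\kappa m)_i$. Adding it to (A.8) gives (A.10).

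It remains to check the bounds on $A_i$ and $B_i$.

**Step 3. Linearization.** Let

$$
g^1_i=\sigma\big\{\kappa(F_\kappa N)_i-y_*\kappa(F_\kappa w)_i-H_i\sin\vartheta\big\}.
$$

Its $\mathbb L^4$ norm is at most $C\sqrt\kappa$. By (A.7), $m_i=\sigma N_i+k_i-(j_i-\mu_i)$, where

$$
k_i=\sqrt{1-\tau}\,\big(f(w_i)-\bar f_i\big)+\sigma\sqrt\tau\,N_i'-\sigma N_i
$$

is a martingale difference. Thus

$$
g_i-g_i^1=\big(\sqrt{1-\tau}\,\bar f_i+\sigma H_i\sin\vartheta\big)+\kappa(F_\kappa k)_i-\kappa\big(F_\kappa(j-\mu)\big)_i .
$$

The function $f(x)-\sigma x$ is odd, and its derivative is bounded by $C\tau(1+x^2)$. Therefore

$$
\big|\mathbb Ef(N_1\cos\vartheta+t)-\sigma t\big|\le C\tau|t|(1+t^2),\qquad t\in\mathbb R .
$$

So the first term is $O(\tau\sqrt\kappa)$ in $\mathbb L^4$. The same bounds give $\|k_i\|_{\mathbb L^4}=o(1)$, so the second term is $o(\sqrt\kappa)$ by (A.4). The third is $o(\sqrt\kappa)$ by Lemma A.5 with $\Gamma=C\sqrt\kappa$, since $L\sqrt\kappa\to0$. We conclude that

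$$
\sup_i\|g_i-g_i^1\|_{\mathbb L^4}=o(\sqrt\kappa). \tag{A.11}
$$

**Step 4. The two costs are equal.** To compute laws, extend $(N_i)$ to $i\le0$ so that $H$ is the stationary solution of its recursion. Let $Z$ and $W$ be the stationary versions of $F_\kappa N$ and $F_\kappa w$. The recursions give

$$
\mathbb EZ_i^2=\mathbb EW_i^2=\frac1{1-\rho^2},\qquad \mathbb EH_iW_i=0,\qquad \mathbb EH_iZ_i=\frac{\sin\vartheta}{1-\rho\cos\vartheta},
$$

$$
(1-\rho^2)\,\mathbb EW_iZ_i=\cos\vartheta-\rho\sin\vartheta\;\mathbb EH_iZ_i=\frac{\cos\vartheta-\rho}{1-\rho\cos\vartheta}.
$$

Let $\widehat g^{\,0}$ and $\widehat g^{\,1}$ be the corresponding stationary versions of $g^0$ and $g^1$. The variance of $\widehat g^{\,0}_i$ is $\sigma^2\kappa(y_*^2/2+O(\kappa))$. That of $\widehat g^{\,1}_i$ is

$$
\sigma^2\kappa\left\{\frac{1+y_*^2}2+2a_*-\frac{y_*(1-a_*)+4a_*}{1+a_*}+O(\kappa)\right\}.
$$

By (A.1), both $y_*(1-a_*)+4a_*$ and $(\frac12+2a_*)(1+a_*)$ equal $\frac{13}2a_*-\frac12$. So this variance is also $\sigma^2\kappa(y_*^2/2+O(\kappa))$. By (A.2), both variances are at most $(1-\eta+o(1))\bar h^2$.

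**Step 5. Conclusion.** Let $g$ denote the sequence implemented in either model, and $\widehat g$ the corresponding stationary sequence. The effect of the initial condition at step $i$ is $\rho^{i-1}$ times a variable of variance at most $C\kappa$. Together with (A.11), this gives

$$
\mathbb E\|g-\widehat g\|^2\le\frac Cn+o(\kappa)\le\bar h^2\Big(\frac C{\theta^*T}+o(1)\Big).
$$

The sequence $\widehat g$ is Gaussian. Its spectral density is bounded by $C$, because $\kappa F_\kappa$ has gain at most one and $H_i\sin\vartheta=N_i\cos\vartheta-w_i$. Parseval's identity gives

$$
\operatorname{Var}\|\widehat g\|^2\le\frac2n\sum_{k\in\mathbb Z}\operatorname{Cov}(\widehat g_0,\widehat g_k)^2\le\frac{C\kappa}n\le\frac{C\bar h^4}{\theta^*T}.
$$

Hence $\mathbb E\|g\|^2\le(1-\eta/2)\bar h^2$ when $\Delta\le\Delta_\eta$ and $\theta^*T\ge C_\eta$. Moreover, $\mathbb P(\|g\|^2\le(1-\eta/2)\bar h^2)\to1$ as $\Delta\to0$ and $\theta^*T\to\infty$.

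Whatever the value of $H_i$, we have

$$
s_{f_i}\ge\sqrt{1-\tau}\,(1-2\tau)\,\overline\sigma\,\big(2(L-3)\cos\vartheta-2\sqrt L\big)=(1-o(1))\,2\bar u .
$$

Also, $\|g_i\|_{\mathbb L^4}\le C\sqrt\kappa\le C\bar h$. By (A.9), $A_i$ is at most $(1+o(1))K|g_i|/\bar h$ plus a term that is $o(1)$ in $\mathbb L^2$, while $B_i=B|g_i|/\bar h$. This proves **[B]** and the claim on $\Omega_n$. ∎

*Proof of Proposition 3.4.* In the given model, $\Delta P_i$ is conditionally Gaussian with covariance $\Sigma$ and mean $-\kappa\gamma\beta^\top(P_{i-1}-P_0)$. Write this mean as $t\,\Sigma^{1/2}v/\sqrt2$, where $v$ is a fixed unit vector and $t$ is a function of past observations. The variable $t$ is centered Gaussian with variance at most $C\kappa$.

In the null model, let $M=\Sigma^{1/2}W$. At each step, compute $t$ from past observations by the same formula. Let $G$ be the standardized increment of $v^\top W$ over the first half of the step. During the second half, make the jump $\Sigma^{1/2}v\,\iota/\sqrt2$, with $\iota$ as in Lemma A.3. The two models then have the same transition laws.

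In the original units, the jump has intensity at most $|t||t-2G|/\Delta$ and size at most $C\sqrt\Delta\,|t-2G|$. The $\mathbb L^k$ norm in the statement is therefore at most $C_{q,k}\Delta^{q/2-1}\sqrt\kappa$. ∎

### A.4 Proofs of Theorem 5.1 and Theorem 3.1(ii)

Let $\kappa_0=\theta_0\Delta$ and $\ell=\lambda_*\kappa_0$. For a unit vector $v$, define

$$
Q(v)=\theta_0\,v^\top S(\lambda_*\theta_0)v-\tfrac12v^\top\widehat\Sigma v .
$$

Then $\Psi<1$ if and only if $Q(v)<0$ for some $v$. We write $o_1$ for a random term whose absolute value, maximized over $v$, has an expectation that tends to zero uniformly over the models considered.

Take $g$ from Lemma A.2. Redefine $V$ as the scalar sequence $F_\ell\,v^\top(\xi+g)$, and let $z=v^\top\zeta$. By (A.2), $\mathbb E\|g\|^2\le C\kappa_0$. Hence (A.3)–(A.6) give $\kappa_0\,\mathbb E\|F_\ell(\xi+g)\|^2\le C$ and

$$
Q(v)=\kappa_0\|V\|^2-\tfrac12\|z\|^2+o_1,\qquad \|z\|^2\ge\underline\sigma^2+o_1 .
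$$

Define the margin

$$
\mathcal G=\tfrac12y_*^2\underline\sigma^2-\|g\|^2/\kappa_0,\qquad c_\eta=\frac{y_*^2\,\underline\sigma^2\,\eta}{2(1+\eta)} .
$$

Lemma A.2 and (A.2) yield

$$
\mathbb E\mathcal G\ge c_\eta-o(1),\qquad \mathcal G\ge c_\eta+o_1\ \text{ on }\Omega_n. \tag{A.12}
$$

In what follows, $\mathrm g_i=v^\top g_i$ and $d_i=\mathrm g_i-\ell V_i$. Note that $\mathbb E\sup_v\|d\|^2\le C\kappa_0$.

**Step 1.** We show that, if $\theta=0$, then for all $v$,

$$
(1-\lambda_*^2)\,Q(v)\ge\mathcal G+o_1. \tag{A.13}
$$

Let $n_1=\lceil\sqrt{n/\kappa_0}\,\rceil$, so that $n_1/n\to0$ and $n_1\kappa_0\to\infty$. By averaging, there is a deterministic $n'\in[n-n_1,n-1]$ such that

$$
\mathbb E\big|(F_\ell(\xi+g))_{n'+1}\big|^2\le Cn/(n_1\kappa_0).
$$

Thus $V_{n'+1}^2/n=o_1$. Now sum the identity

$$
V_{i+1}^2-V_i^2=2V_i(z_i+d_i)+(z_i+d_i)^2
$$

over $i\le n'$, and divide by $n$. The martingale term has $\mathbb L^2$ norm $O((n\kappa_0)^{-1/2})$. The squares contribute $\|z\|^2+o_1$. Hence

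$$
\|z\|^2+o_1=\frac1n\sum_{i\le n'}\big(2\ell V_i^2-2V_i\mathrm g_i\big)\le(2\lambda_*+y_*)\kappa_0\|V\|^2+\frac{\|g\|^2}{y_*\kappa_0}.
$$

Multiply by $y_*$. Since $y_*(2\lambda_*+y_*)=1-\lambda_*^2=2y_*-y_*^2$, we obtain (A.13).

**Step 2.** We show that, if $\theta\ge\theta_0$ and $v=\beta/|\beta|$, then

$$
(\lambda_*^2-a_*^2)\,Q(v)\le-\mathcal G+o_1. \tag{A.14}
$$

Let $e=F_\kappa z$. Then $v^\top\xi_i=z_i-\kappa e_i=e_{i+1}-e_i$. So $D=V-e$ satisfies $D_1=0$, $D_{i+1}-D_i=d_i$ and $\mathbb E\|D\|^2\le C/\kappa_0$. Set

$$
a=a_*\kappa_0,\qquad k=\frac{a^2+\ell\kappa}{a+\kappa}\in[a,\ell].
$$

Substituting $\mathrm g=d+\ell V$ and $V=D+e$, and using $k(a+\kappa)=a^2+\ell\kappa$, one checks that at every index

$$
\mathrm g^2-(\ell^2-a^2)V^2+(k^2-a^2)e^2=(d+aD+ke)^2+2(\ell-a)Dd+2(\ell-k)(ed-\kappa De). \tag{A.15}
$$

The last two terms nearly telescope:

$$
2\langle D,d\rangle=n^{-1}D_{n+1}^2-\|d\|^2,
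$$

$$
\langle e,d\rangle-\kappa\langle D,e\rangle=n^{-1}D_{n+1}e_{n+1}-\langle D,z\rangle-\langle d,z-\kappa e\rangle .
$$

Apart from the boundary terms, everything on the right sides is $o_1$. Since $0\le\ell-k\le\ell-a\le\kappa_0$, the boundary terms contribute

$$
\frac1n\big\{(\ell-a)D_{n+1}^2+2(\ell-k)D_{n+1}e_{n+1}\big\}\ge-\kappa_0\,\frac{e_{n+1}^2}n,
$$

and $e_{n+1}^2/n=o_1$ by (A.4). Lemma A.1 gives $2\kappa\|e\|^2=\|z\|^2+o_1$. Averaging (A.15) and dropping the square, we get

$$
(\ell^2-a^2)\|V\|^2\le\|g\|^2+\frac{k^2-a^2}{2\kappa}\big(\|z\|^2+o_1\big)+\kappa_0\,o_1 .
$$

The coefficient on the right is

$$
\frac{k^2-a^2}{2\kappa}=\frac{(\ell-a)\big(2a^2+\kappa(\ell+a)\big)}{2(\kappa+a)^2}.
$$

Its derivative in $\kappa$ has the sign of $(\ell+a)(a-\kappa)-4a^2$, which is negative for $\kappa\ge\kappa_0$. At $\kappa=\kappa_0$, (A.1) gives $k=2a_*\kappa_0$, and the coefficient equals $\kappa_0(\lambda_*^2-a_*^2-y_*^2)/2$. Dividing by $\kappa_0$ yields

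$$
(\lambda_*^2-a_*^2)\big(\kappa_0\|V\|^2-\tfrac12\|z\|^2\big)\le\|g\|^2/\kappa_0-\tfrac12y_*^2\|z\|^2+o_1,
$$

which proves (A.14).

**Step 3.** Theorem 5.1 follows from (A.12)–(A.14) and Markov's inequality.

For Theorem 3.1(ii), take $\theta_0=\theta$, fix a model of $\mathcal M_n(\theta)$, and let $v=\beta/|\beta|$. Take expectations in (A.13) and (A.14). For small $\Delta$ and large $\theta T$, the statistic $Q(v)$ has a negative mean in this model and a positive mean in every model of $\mathcal M_n(0)$. The laws therefore differ. ∎

### A.5 Proofs of Theorem 4.1 and Theorem 4.2

*Proof of Theorem 4.1.* Write $\mathcal E=\sqrt\lambda/(\theta\sqrt T)+h/\sqrt\lambda$ and $\omega=(\lambda T)^{-1/2}+\Delta$. We may assume that $x\mathcal E\le2\overline\alpha$, since otherwise the probability in (4.1) is zero.

**Step 1.** We show that $\beta$ is nearly an eigenvector. Let $z=\beta^\top\zeta$, $\zeta^\perp=\zeta-\gamma z$ and $U=F_\ell\xi$. By (A.3),

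$$
U=F_\ell\zeta^\perp+\gamma W,\qquad W=\beta^\top U=\frac{\kappa F_\kappa z-\ell F_\ell z}{\kappa-\ell}.
$$

Recall that $\ell\le\kappa/2$. Lemma A.1 gives, up to errors of $\mathbb L^1$ norm at most $C\omega/\kappa$,

$$
\langle F_\ell\zeta^\perp,W\rangle=\Big(\frac\kappa{\kappa+\ell}-\frac12\Big)\frac{\langle\zeta^\perp,z\rangle}{\kappa-\ell}=\frac{\langle\zeta^\perp,z\rangle}{2(\kappa+\ell)},
$$

$$
\|W\|^2=\Big(\frac{\kappa+\ell}2-\frac{2\kappa\ell}{\kappa+\ell}\Big)\frac{\|z\|^2}{(\kappa-\ell)^2}=\frac{\|z\|^2}{2(\kappa+\ell)} .
$$

The two factors agree. Hence, with an error of the same order,

$$
\langle U,U^\top\rangle\beta=\frac{\langle\zeta,\zeta^\top\rangle\beta}{2(\kappa+\ell)} .
$$

By Lemma A.2, (A.3) and (A.4),

$$
\ell\,\mathbb E\|F_\ell(g+\nu)\|^2\le C(h^2/\lambda+u^{2-r})\le Ch^2/\lambda .
$$

Together with (A.5), this gives $\mathbb E|\lambda S(\lambda)-\ell\langle U,U^\top\rangle|\le Ch/\sqrt\lambda$. Set

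$$
\varrho=\Big(\lambda S(\lambda)-\frac\lambda{2(\theta+\lambda)}\widehat\Sigma\Big)\beta .
$$

Using (A.6), we obtain

$$
\mathbb E|\varrho|\le C\big(\ell\omega/\kappa+h/\sqrt\lambda\big)\le C\mathcal E. \tag{A.16}
$$

**Step 2.** We show that the other eigenvalue is well separated. Let $v$ be a unit vector orthogonal to $\gamma$. Then $v^\top U=F_\ell(v^\top\zeta)$, and Lemma A.1 gives

$$
\mathbb E\big|\lambda\,v^\top S(\lambda)v-\tfrac12v^\top\widehat\Sigma v\big|\le C(\omega+h/\sqrt\lambda).
$$

Combine this with (A.6) and $h/\sqrt\lambda\le2\overline\alpha/x$. Outside an event of probability at most $C/\sqrt{\lambda T}+C/x$, the eigenvalues of $\widehat\Sigma$ lie in $[\underline\sigma^2/2,2\overline\sigma^2]$, and the largest eigenvalue $\Lambda$ of $\lambda S(\lambda)$ relative to $\widehat\Sigma$ is at least $1/4$.

On the remaining event, write $\beta=c_1\widehat v+c_2\widehat w$ in a $\widehat\Sigma$-orthonormal basis of eigenvectors. Then

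$$
c_2\Big(\Lambda-\frac\lambda{2(\theta+\lambda)}\Big)=\widehat w^{\,\top}\varrho,\qquad \frac\lambda{2(\theta+\lambda)}\le\frac16 .
$$

So $|\beta-c_1\widehat v|\le C|\varrho|$. The second coordinate of $\beta$ is one, and both $\alpha$ and $\widehat\alpha(\lambda)$ are bounded. It follows that $|\widehat\alpha(\lambda)-\alpha|\le C|\varrho|$. Markov's inequality and (A.16) prove (4.1).

**Step 3.** Choose $x\ge1$ and $C_0\ge1$ such that $C/x+C/\sqrt{C_0}\le\eta$. If $\theta T<2C_0$, then $\psi$ is bounded below and any $\lambda$ will do. Otherwise, let $\lambda$ be the point of $[C_0/T,\theta/2]$ closest to $h\theta\sqrt T$. According as this is the left endpoint, an interior point or the right endpoint, $\mathcal E$ is at most

$$
\frac{2\sqrt{C_0}}{\theta T},\qquad \frac{2\sqrt{h/\theta}}{T^{1/4}},\qquad\text{or}\qquad \frac{2\sqrt2\,h}{\sqrt\theta}.
$$

This proves the second claim. ∎

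*Proof of Theorem 4.2.* Let $\sigma=(\underline\sigma+\overline\sigma)/2$, $\gamma=(0,1)^\top$ and $P_0=0$. In both models below, $X$ is a Brownian motion with volatility $\sigma$ and increments $x_i$.

The first model has $\alpha=0$, $\Sigma=\sigma^2I$, no drift and no jumps. Thus $\Delta Y=(I-\kappa F_\kappa)z$, where the $z_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $x$.

The second model has $\alpha=\delta\in(0,1]$. For some $\lambda\in[0,\theta]$, we implement in $Y$ the sequence

$$
g=-\delta\ell F_\ell x-\kappa F_\kappa(j-\mu),
$$

with $f_i(t)=\sigma t$. Put $z_i=\sigma(\sqrt{1-\tau}\,N_i+\sqrt\tau\,N_i')$, so that $m=z-(j-\mu)$. The pair $(x,z)$ has the same law as in the first model. By (A.8) and (A.3),

$$
\Delta Y=-\kappa F_\kappa(m-\delta x)+g+z=(I-\kappa F_\kappa)\big(z+\delta(\kappa-\ell)F_\ell x\big).
$$

The map $I-\kappa F_\kappa$ is triangular and invertible. Conditioning on $x$, the Kullback-Leibler divergence between the two sample laws is therefore

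$$
\frac{n\delta^2(\kappa-\ell)^2}{2\sigma^2}\,\mathbb E\|F_\ell x\|^2\le\frac12\,\delta^2(\theta-\lambda)^2\,T\min(T,1/\lambda). \tag{A.17}
$$

By (A.4) and Lemma A.5,

$$
\sup_i\|g_i\|_{\mathbb L^4}\le C\big(\delta\sqrt\ell+\kappa L\big)\le C\bar h\big(\delta\sqrt\lambda/h+\theta u^r\big).
$$

Here $2\bar u/s_{f_i}\le C$. By (A.9), there is $c_1\in(0,1]$ such that the second model satisfies **[B]** for every $n$ as soon as $\delta\sqrt\lambda\le c_1h$ and $\theta u^r\le c_1$.

Consider the following three choices of $(\lambda,\delta)$, with $\delta$ reduced to $c_1$ if it is larger:

$$
\Big(0,\ \frac{c_1}{\theta T}\Big),\qquad \Big(h\theta\sqrt T,\ \frac{c_1\sqrt{h/\theta}}{T^{1/4}}\Big),\qquad \Big(\theta,\ \frac{c_1h}{\sqrt\theta}\Big).
$$

The second is used only if $h\sqrt T\le1$; otherwise the third has a larger $\delta$. Each choice satisfies $\delta\sqrt\lambda\le c_1h$ and makes (A.17) at most $1/2$. At least one has $\delta\ge c_1\psi/3$.

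By Pinsker's inequality, the total variation distance between the two sample laws is at most $1/2$. Hence any estimator errs by at least $\delta/2$, with probability at least $1/4$, in one of the two models. For the third choice, (A.17) vanishes for every $n$, so the laws of the infinite samples coincide. ∎
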